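# Generalized Resubstitution for All Prediction Rules That Treat the Features Symmetrically

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a single empirical measure whose generalized resubstitution estimator recovers the true error of every prediction rule that ignores the order of the features. The rule may select features, interpolate the data or be arbitrarily unstable, and it is run only once. The features are assumed independent given the target, with unknown and possibly different laws in a regular parametric family. With $n$ examples and $d$ features, the mean squared error is of order $K/n$ up to powers of $\log(nd)$, where $K$ counts the feature distributions that $n$ examples can tell apart. For classification, we show that no estimator based on the sample and the fitted predictor does better, up to such powers. With two classes, binary features and a Bayes error bounded away from zero, the optimal mean squared error is $n^{-1/3}$ up to these factors, and consistency holds with $d$ exponential in a power of $n$. The proof rests on a monotonicity formula for posterior means in exchangeable sequences.

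## 1 Introduction

A fitted predictor $\psi_n$ is of little use until its error is known. When the number $d$ of features far exceeds the sample size $n$, as in genomics, few examples can be spared for testing. The training error is then often zero whatever the true error, and feature selection adds a bias of its own (Ambroise and McLachlan, 2002). Cross-validation evaluates predictors other than $\psi_n$, and says little about $\psi_n$ unless the rule is stable.

Generalized resubstitution integrates the loss of $\psi_n$ against a probability measure built from the training sample. It began with bolstering (Braga-Neto and Dougherty, 2004) and was developed by Ghane and Braga-Neto (2022) for classification and by Marcondes and Braga-Neto (2024) for regression. The consistency theorems in the last two papers assume a finite VC dimension, under which the training error is already consistent. Marcondes and Braga-Neto propose ways of learning the measure from the data, and leave convergence rates and heavily overfitted models for future work. The underlying question is whether a learned measure can remove the bias when nothing limits overfitting.

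Without some restriction it cannot. Gastpar et al. (2024a) show that no function of the sample and the fitted predictor works for all rules in overparameterized problems. Even a known rule can be impossible to evaluate (Gastpar et al., 2024b; Feldman et al., 2026a). The strongest general positive results we know are those of Feldman et al. (2026b), whose estimators rerun the rule on other samples. They obtain mean squared error $O(d^{3/4}/n)$ for Gaussian data with identity covariance. Their bound for finite domains gives $O(\sqrt{d/n})$ for binary features, on average over the sample size. Both are vacuous once $d\ge n^{4/3}$. Single-run estimators exist for particular algorithms when $d$ is proportional to $n$; see Han and Imaizumi (2025) and the references there.

We use a property shared by the usual rules for tabular data: permuting the features of the sample permutes the fitted predictor in the same way. Such a rule can tell features apart only through their data. This allows the features to be pooled, as in compound decision theory (Robbins, 1951).

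Pooling features for error estimation is not a new idea. Efron (2009) used empirical Bayes to assess a particular linear classifier. Dalton and Dougherty (2011b) calibrated the prior of their Bayesian error estimator (Dalton and Dougherty, 2011a) on discarded features. Related theory treats the estimation of means (Greenshtein and Ritov, 2009; Jiang and Zhang, 2009), sums of coordinatewise functions (Zhang, 2005), and the accuracy of an empirical Bayes classifier (Dicker and Zhao, 2016). We know of no earlier frequentist guarantee for the error of an arbitrary nonlinear predictor produced by an unknown symmetric rule in this regime.

Our contributions are the following:

- We define a bolstered estimator whose kernel is learned by maximum likelihood across the features. It takes polynomial time and uses no information about the rule.
- We bound its mean squared error at every sample size, for all symmetric rules. The VC dimension is replaced by the number of distinguishable feature types.
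- For classification, we prove a lower bound for all single-fit estimators that matches up to logarithmic factors.
- We prove a monotonicity formula for exchangeable sequences, which converts goodness of fit on $n$ observations into accuracy in predicting the next one.

The rest of the paper proceeds as follows:

- Section 2 sets out the model, and Section 3 defines the estimator.
- Section 4 gives the main theorem and its consequences.
- Section 5 gives the lower bounds, and Section 6 discusses limitations.

Appendix A proves three general inequalities, and Appendix B proves the results in the text.

## 2 Background

Let $X=(X^1,\dots,X^d)$ and $Y$ have joint law $\nu$. Let $S_n$ consist of $n\ge2$ independent copies $(X_i,Y_i)$. A prediction rule $\Psi$ maps $S_n$ and an independent random seed to a predictor $\psi_n$. For a loss $\ell$ with values in $[0,1]$, the quantity to be estimated is
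$$\varepsilon_n=\int\ell(y,\psi_n(x))\,d\nu(x,y).$$
All maps are assumed measurable.

**Definition 1.** A rule $\Psi$ is *symmetric* if, for every sample $S$ and permutation $\pi$ of the features, the predictor $x\mapsto\Psi(\pi S)(\pi x)$ has the same distribution as $\Psi(S)$.

With ties broken at random, this includes the lasso, best subset selection, nearest neighbors, support vector machines with the usual kernels, random forests and boosting. It includes fully connected networks with i.i.d. initial weights. Any of these may be preceded by feature screening and tuned by cross-validation.

### 2.1 The model

We assume that the features are independent given the target:
$$\nu(dx\mid y)=\prod_{j=1}^d p_{\theta_j,y}(x^j)\,dx .$$
The parameters $\theta_1,\dots,\theta_d$ are unknown, nonrandom points of a known compact box $\Theta\subset\mathbb R^D$. The law of $Y$ is unknown. Densities are taken with respect to a fixed reference measure. We consider two settings, each with a constant $\lambda>0$.

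*Classification.* The target takes values in $\{1,\dots,c\}$, each with probability at least $\lambda$. Here $\theta=(t_1,\dots,t_c)\in I^c=\Theta$ and $p_{\theta,y}=p_{t_y}$, where $\{p_t\}$ is a regular family as defined below.

*Regression.* The target takes values in a subset of $[-1,1]$, and $p_{\theta,y}=N(\langle\theta,\phi(y)\rangle,1)$. The map $\phi$ is known, $|\phi|\le1$, and $\mathbb E\,\phi(Y)\phi(Y)^T\succeq\lambda I_D$. The loss is $1$-Lipschitz in $y$, as is $(y-\psi(x))^2/4$ for predictions in $[-1,1]$.

Write $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Recall that $\mathrm{TV}\le h$, and that $h^2$ is jointly convex and subadditive over products.

**Definition 2.** A family $\{p_t:t\in I\}$, with $I$ a compact box, is *regular* if:

- (R1) $h(p_t,p_{t'})\le|t-t'|$;
- (R2) $t\mapsto p_t(x)$ extends holomorphically to a fixed complex neighborhood of $I$, on which $\int|p_{t+is}|\le e^{2|s|^2}$;
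- (R3) for some $b>0$ and all $k$, an estimator $\tilde t$ based on $k$ independent observations satisfies $\mathbb P_t(|\tilde t-t|>u)\le be^{-ku^2/b}$ for all $t\in I$ and $u>0$.

**Example 3.** The Bernoulli laws with mean $\sin^2t$, $t\in[0,\pi/2]$, are regular. Thus for binary features, conditional independence is the only restriction on the feature distribution. After rescaling the parameter, any minimal exponential family is regular on a compact box in the interior of its natural parameter space. This covers Gaussian features with unknown variances. It also covers vector-valued features, that is, known blocks of dependent variables.

### 2.2 Notation and assumptions

We write $\Lambda=\log(nd)$. The positive constants $C$ and $c_0$ may change from line to line. They depend only on the family, $c$, $\Theta$ and $\lambda$, and never on $n$, $d$, $\nu$, $\ell$ or $\Psi$.

In regression, $B(\nu)$ is the least number such that, for all $y,y'$,
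$$\sum_j\langle\theta_j,\phi(y)-\phi(y')\rangle^2\le B(\nu)(y-y')^2 .$$
In classification, we set $B(\nu)=0$.

**Definition 4.** The *number of feature types* $K_n(\nu)$ is the number of cubes of the standard grid of side $n^{-1/2}$ that contain some $\theta_j$.

## 3 Empirical Bayes Bolstering

Let $T_j=(X_1^j,\dots,X_n^j)$ be the $j$th column of the sample. Given the targets, its density is $P_{\theta_j}$, where $P_\theta=\bigotimes_i p_{\theta,Y_i}$. For a probability measure $H$ on $\Theta$, put
$$P_H(T)=\int P_\theta(T)\,dH(\theta),\qquad q_H(x\mid T,y)=\frac{\int p_{\theta,y}(x)P_\theta(T)\,dH(\theta)}{P_H(T)},$$
with an arbitrary density for $q_H$ where $P_H=0$. Each $H$ defines a generalized resubstitution estimator
$$\hat\varepsilon_n^H=\frac1n\sum_{i=1}^n\int\ell(Y_i,\psi_n(x))\prod_{j=1}^dq_H(x^j\mid T_j,Y_i)\,dx. \tag{1}$$
In the terminology of Marcondes and Braga-Neto (2024), this is bolstering in the $X$ direction, although the kernel is not centered at $X_i$.

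We choose $H$ by nonparametric maximum likelihood (Kiefer and Wolfowitz, 1956). Fix a grid $\Gamma\subset\Theta$ with covering radius at most $(nd)^{-3}$ and $|\Gamma|\le(nd)^C$. Let $\mathcal G$ be the set of probability measures on $\Gamma$ that give every point mass at least $\omega=1/(2d|\Gamma|)$.

**Definition 5.** Let $\hat G\in\mathcal G$ maximize $\prod_jP_H(T_j)$ over $H\in\mathcal G$ to within a factor $e$. We choose $\hat G$ without reference to the order of the columns. The *empirical Bayes bolstered estimator* is $\hat\varepsilon_n^{eb}=\hat\varepsilon_n^{\hat G}$.

Finding $\hat G$ is a concave maximization in $|\Gamma|$ variables, so it takes polynomial time for fixed $D$. The integral (1) can be evaluated on $n$ simulated points, which adds at most $1/n$ to the mean squared error.

## 4 Consistency of empirical Bayes bolstering

**Theorem 6.** *For every $n\ge2$ and $d\ge1$, every $\nu$ in the model, and every symmetric rule,*
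$$\mathbb E\big(\hat\varepsilon_n^{eb}-\varepsilon_n\big)^2\le C\,\frac{K_n(\nu)\,\Lambda^{D+3}+B(\nu)}{n}.$$

The expectation is over the sample and the seed, with $\nu$ fixed. The rule may even have been designed by someone who knows $\nu$.

### 4.1 Rates in specific models

If there are boundedly many feature types and $B(\nu)$ is bounded, the estimator matches a test set of size $n$ up to logarithmic factors. If $D=1$, then $K_n(\nu)\le C\sqrt n$ for all parameter values. Taking $c=1$ gives the Gaussian problem of Feldman et al. (2026b). For symmetric rules and coordinatewise bounded means, Theorem 6 bounds the mean squared error there by $C\Lambda^4/\sqrt n$, compared with their $O(d^{3/4}/n)$, and it needs no refitting.

With two classes, $K_n(\nu)$ is small unless the classes are almost perfectly separated.

**Corollary 7.** *Let there be two classes and binary features, and let $\varepsilon^*$ be the Bayes misclassification error. For every symmetric rule,*
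$$\mathbb E\big(\hat\varepsilon_n^{eb}-\varepsilon_n\big)^2\le C\Lambda^5\left(\frac{\log(1/\varepsilon^*)}{n}\right)^{1/3}.$$

**Corollary 8.** *Let $X=\alpha+\beta Y+\zeta$, where $\zeta\sim N(0,I_d)$ is independent of $Y\in[-1,1]$, the variance of $Y$ is bounded below, and $\alpha,\beta$ have bounded entries. For every symmetric rule,*
$$\mathbb E\big(\hat\varepsilon_n^{eb}-\varepsilon_n\big)^2\le C\Lambda^5\left(\frac{1+|\beta|^2}{n}\right)^{1/3}.$$

A test set loses its validity when it is used to choose the predictor. The measure in (1) does not. It is built symmetrically, so a rule that tries all $2^d$ feature subsets and keeps the one with the smallest estimate is still symmetric. The same holds for the rule that minimizes the estimate over all classifiers,
$$\psi_n^\star(x)=\arg\max_y\ \#\{i:Y_i=y\}\prod_jq_{\hat G}(x^j\mid T_j,y).$$

**Corollary 9.** *Under the misclassification loss, let $\varepsilon_n^\star$ be the error of $\psi_n^\star$, and let $\varepsilon_n$ be the error of any symmetric rule. Then*
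$$\mathbb E(\varepsilon_n^\star-\varepsilon_n)_+^2\le CK_n(\nu)\Lambda^{D+3}/n.$$

### 4.2 The two steps of the proof

Call the targets *balanced* if each class occurs at least $\lambda n/2$ times or, in regression, if $\sum_i\phi(Y_i)\phi(Y_i)^T\succeq(\lambda n/2)I_D$. Define
$$G=\frac1d\sum_j\delta_{\theta_j},\qquad \varepsilon_n^\circ=\frac1n\sum_i\int\ell(Y_i,\psi_n(x))\,\nu(dx\mid Y_i).$$

The first step shows that, for a symmetric rule, the parameters may be treated as independent draws from $G$.

**Proposition 10.** *Given balanced targets, every symmetric rule satisfies*
$$\mathbb E(\hat\varepsilon_n^G-\varepsilon_n^\circ)^2\le CK_n(\nu)\Lambda^2/n.$$

The second step replaces $G$ by $\hat G$. The kernel errors of the $d$ features accumulate, so their squared Hellinger distances must be much smaller than $1/d$ on average. The usual likelihood argument gives only about $K_n(\nu)/d$. The monotonicity formula in Lemma 15 supplies a further factor of about $1/n$.

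**Proposition 11.** *Given balanced targets, every rule satisfies*
$$\mathbb E(\hat\varepsilon_n^{eb}-\hat\varepsilon_n^G)^2\le CK_n(\nu)\Lambda^{D+3}/n.$$

## 5 Optimality among single-fit estimators

A *single-fit estimator* is any $[0,1]$-valued function $\hat\varepsilon_n$ of $(S_n,\psi_n)$. This includes every generalized resubstitution estimator whose measure is built from the sample and the fitted predictor. In this section $c\ge2$, the loss is the misclassification loss, and $\Lambda\le c_0n$.

**Theorem 12.** *Suppose that $\mathrm{TV}(p_t,p_{t'})/|t-t'|$ is bounded away from zero on $I$. Fix any $\nu$ in the model and any single-fit estimator. There are a symmetric rule and a distribution $\nu'$ in the model, with the same class probabilities and $\max_j|\theta_j'-\theta_j|\le C\sqrt{\Lambda/n}$, such that*
$$\big(\mathbb E_{\nu'}[\hat\varepsilon_n-\varepsilon_n]\big)^2\ge c_0\min\left\{1,\frac{K_n(\nu)}{n\Lambda^{D/2}}\right\}.$$

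Every $\nu'$ this close to $\nu$ has $K_n(\nu')\le C\Lambda^{D/2}K_n(\nu)$. Hence $\min\{1,K_n(\nu)/n\}$ is the minimax mean squared error on this neighborhood, up to powers of $\Lambda$, and $\hat\varepsilon_n^{eb}$ attains it for all $\nu$ simultaneously. The exponent in Corollary 7 is also optimal.

**Corollary 13.** *Consider two equally likely classes and $d\ge n^{2/3}$ binary features. For every single-fit estimator there are a symmetric rule and a distribution in the model with $\varepsilon^*\ge1/4$ for which the squared bias is at least $c_0n^{-1/3}\Lambda^{-2/3}$.*

**Remark 14.** Neither symmetry nor conditional independence can simply be dropped. Without symmetry, the proof gives squared bias $c_0\min\{1,d/n\}$ even when $K_n\le2$. If dependence is allowed, take Gaussian features and repeat the $j$th one $j$ times. A symmetric rule can then read the indices from the multiplicities, and the same bound applies.

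## 6 Discussion

A learned empirical measure can remove the bias of resubstitution however much the rule overfits. For symmetric rules, the difficulty of error estimation depends on the number of features that the data can tell apart. The size of the hypothesis space plays no part, and the dimension enters otherwise only through its logarithm.

Three limitations remain. Our upper and lower bounds differ by powers of $\log(nd)$, which we have not optimized. The constants are large, and we report no experiments. Finally, Remark 14 shows that a theory for dependent features must count the features that can be recognized through their correlations, and we do not have such a theory.

## Appendix A. Three inequalities

For densities $p,p'$ and bounded $g$, the Cauchy–Schwarz inequality gives
$$\Big(\int gp-\int gp'\Big)^2\le2h^2(p,p')\int g^2(p+p'). \tag{2}$$

The first lemma says that if $m$ observations locate their own law but reveal little about a variable $W$, then one more observation reveals far less. Its proof is a discrete analogue of the monotonicity of the frequency function for elliptic and parabolic equations (Almgren, 1979; Poon, 1996).

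**Lemma 15.** *Let $W\in[-1,1]$ and $U$ be random variables, and let $p$ be a random density. Given $(W,U,p)$, let $\xi_1,\xi_2,\dots$ be i.i.d. with density $p$. Put*
$$\mathcal F_k=\sigma(U,\xi_1,\dots,\xi_k),\qquad f_k=\mathbb E[W\mid\mathcal F_k],\qquad a_k=\mathbb Ef_k^2 .$$
*Suppose that an $\mathcal F_m$-measurable density $\tilde p$ satisfies $\mathbb P(h(p,\tilde p)>r)\le\delta$, and that $\eta=8r^2+1/m\le1/4$. Then*
$$a_{m+1}-a_m\le8\eta\,a_{m+1}\log(1/a_{m+1})+16m\delta .$$

*Proof.* We may assume $a_{m+1}>0$. Put $\Delta_k=a_k-a_{k-1}\ge0$ and fix $k\ge m+2$. For $i\le k$, let $f^{(i)}$ be the conditional mean of $W$ given $U$ and all of $\xi_1,\dots,\xi_k$ except $\xi_i$. Let $R_i=f_k-f^{(i)}$. By exchangeability,
$$\mathbb E f_kR_i=\mathbb ER_i^2=\Delta_k .$$

There is an $\mathcal F_{k-2}$-measurable function $g$ such that $f^{(k)}=f_{k-2}+g(\xi_{k-1})$ and $f^{(k-1)}=f_{k-2}+g(\xi_k)$. It satisfies $|g|\le2$, $\mathbb E[g(\xi_k)\mid\mathcal F_{k-2}]=0$ and $\mathbb Eg(\xi_k)^2=\Delta_{k-1}$. Expanding the product gives
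$$\mathbb ER_{k-1}R_k=\Delta_k-\Delta_{k-1}+\mathbb E\,g(\xi_{k-1})g(\xi_k).$$

Let $p'$ be a conditionally independent copy of $p$ given $\mathcal F_{k-2}$. Since $\tilde p$ is $\mathcal F_{k-2}$-measurable, $h(p,p')\le2r$ outside an event of probability $2\delta$. By (2),
$$\mathbb E\,g(\xi_{k-1})g(\xi_k)=\tfrac12\,\mathbb E\Big(\int gp-\int gp'\Big)^2\le8r^2\Delta_{k-1}+16\delta .$$

All products $R_iR_j$ with $i\ne j$ have the same mean. Applying Cauchy–Schwarz to $f_k$ and $k^{-1}\sum_iR_i$ therefore gives
$$\Delta_k^2\le a_k\big[\Delta_k-(1-\eta)\Delta_{k-1}+16\delta\big].$$
Set $N_k=\Delta_k/a_k$. Since $\Delta_k-\Delta_k^2/a_k=N_ka_{k-1}$ and $a_{k-1}\ge a_{m+1}$, we obtain the monotonicity formula
$$N_k\ge(1-\eta)N_{k-1}-16\delta/a_{m+1}. \tag{3}$$

Let $J=\lfloor1/(2\eta)\rfloor$, so that $1/(4\eta)\le J\le m/2$. Iterating (3) gives $N_{m+1+i}\ge N_{m+1}/2-16J\delta/a_{m+1}$ for $1\le i\le J$. On the other hand, $N_k\le\log(a_k/a_{k-1})$ and $a_k\le1$. Summing over $i$,
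$$J\big(N_{m+1}/2-16J\delta/a_{m+1}\big)\le\log(1/a_{m+1}).$$
Multiplying by $2a_{m+1}/J$ finishes the proof. ∎

The permanent identity in the next proof, and its analysis through complex Gaussian vectors, are due to Han and Niles-Weed (2024).

**Lemma 16.** *Let $Q_1,\dots,Q_d$ be densities with average $\bar Q$. Let $\mathbf P$ be the average of $\bigotimes_jQ_{\pi(j)}$ over all permutations $\pi$, and let $\mathbf Q=\bar Q^{\otimes d}$. Then*
$$\mathrm{KL}(\mathbf P\|\mathbf Q)\le1+\log(d+1)\int\max_jQ_j .$$

*Proof.* The matrix $A_{jk}=d^{-1}\int Q_jQ_k/\bar Q$ is positive semidefinite and doubly stochastic, so its eigenvalues $\lambda_i$ lie in $[0,1]$. Moreover,
$$\operatorname{tr}A=\int\frac{\sum_jQ_j^2}{\sum_jQ_j}\le\int\max_jQ_j,\qquad \mathbb E_{\mathbf Q}\Big(\frac{d\mathbf P}{d\mathbf Q}\Big)^2=\frac{d^d}{d!}\operatorname{per}A .$$
Let $z$ be a circular complex Gaussian vector with covariance $A$. Wick's formula and the AM–GM inequality give $\operatorname{per}A=\mathbb E\prod_j|z_j|^2\le d^{-d}\,\mathbb E|z|^{2d}$. With $t=d/(d+1)$,
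$$\frac{\mathbb E|z|^{2d}}{d!}\le t^{-d}\,\mathbb Ee^{t|z|^2}=t^{-d}\prod_i(1-t\lambda_i)^{-1}\le e\,(d+1)^{\operatorname{tr}A},$$
where we used $1-t\lambda_i\ge(1-t)^{\lambda_i}$. By Jensen's inequality, the relative entropy is at most the logarithm of the second moment. ∎

The last lemma combines a Hellinger bound on entropy contraction (Ordentlich and Polyanskiy, 2022) with its tensorization (Ahlswede and Gács, 1976).

**Lemma 17.** *Let $J_1,\dots,J_d$ be independent and finitely valued. Given them, let $X^1,\dots,X^d$ be independent with densities $\kappa_{j,J_j}$. Suppose that $h(\kappa_{j,a},\kappa_{j,b})\le2r$ for all $a,b$ in the support of $J_j$. If $0\le g\le1$ and $F=\mathbb E[g(X)\mid J]$, then $\mathbb Ee^{t(F-\mathbb EF)}\le e^{r^2t^2}$ for all real $t$.*

*Proof.* Fix $j$. Let $\alpha$ be the law of $J_j$, let $\beta\ll\alpha$, and put $\alpha_u=(1-u)\alpha+u\beta$ for $0<u<1$. A bar denotes the resulting density of $X^j$. By (2), every bounded $f$ satisfies
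$$\operatorname{Var}_{a\sim\alpha_u}\Big(\int f\kappa_{j,a}\Big)\le8r^2\int f^2\bar\alpha_u .$$
Taking $f=(\bar\beta-\bar\alpha)/\bar\alpha_u$ and using Cauchy–Schwarz gives
$$\int\frac{(\bar\beta-\bar\alpha)^2}{\bar\alpha_u}\le8r^2\sum\frac{(\beta-\alpha)^2}{\alpha_u}.$$
Integrating against $(1-u)\,du$ yields $\mathrm{KL}(\bar\beta\|\bar\alpha)\le8r^2\,\mathrm{KL}(\beta\|\alpha)$.

Now let $P$ be the law of $J$ and let $Q\ll P$. By the chain rule and the last inequality,
$$\mathrm{KL}(Q_X\|P_X)\le8r^2\sum_j\mathbb E_Q\,\mathrm{KL}(Q_{J_j|X^{<j}}\|P_{J_j}).$$
Given $J_{<j}$, the variables $X^{<j}$ and $J_j$ are independent. By convexity, conditioning on $J_{<j}$ in place of $X^{<j}$ can only increase the sum, which then equals $\mathrm{KL}(Q\|P)$. Pinsker's inequality now gives $|\mathbb E_QF-\mathbb E_PF|\le2r\sqrt{\mathrm{KL}(Q\|P)}$. Finally,
$$\log\mathbb Ee^{t(F-\mathbb EF)}=\sup_Q\big[t(\mathbb E_QF-\mathbb E_PF)-\mathrm{KL}(Q\|P)\big]\le r^2t^2.\qquad∎$$

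## Appendix B. Proof of results

### B.1 Preliminaries

*Verification of Example 3.* For the Bernoulli family, $\int\sqrt{p_tp_{t'}}=\cos(t-t')$, which gives (R1). Condition (R2) follows from $|\sin(t+is)|^2+|\cos(t+is)|^2=\cosh2s$. Since $\mathrm{KL}(p_{t'}\|p_t)\ge-2\log\cos(t-t')\ge(t-t')^2$, Chernoff's bound gives (R3) for the maximum likelihood estimator.

For an exponential family with cumulant function $A$, we have $h(p_t,p_{t'})\le C|t-t'|$. Near the box,
$$\int|p_{t+is}|=e^{A(t)-\operatorname{Re}A(t+is)}\le e^{C|s|^2}.$$
Rescaling gives (R1) and (R2). The mean map is bi-Lipschitz on the box, so Bernstein's inequality for the sufficient statistic gives (R3). ∎

Write $K=K_n(\nu)$. Put $\delta=(nd)^{-C_1}$, with $C_1$ large enough that $\sqrt\delta$ outweighs the fixed powers of $n$, $d$ and $|\Gamma|$ appearing below. Then put $r=C_2\sqrt{\Lambda/n}\ge n^{-1/2}$, with $C_2$ large in terms of $C_1$. In the upper bounds we may assume that $\Lambda^2\le c_0n$, since otherwise they are trivial.

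By Hoeffding's inequality, the targets are balanced outside an event of probability $Ce^{-c_0n}$. Given balanced targets, three facts hold.

**(P1)** There is an estimator $\tilde\theta(T)\in\Theta$ with $P_\theta(|\tilde\theta-\theta|>r)\le\delta$ for all $\theta\in\Theta$. In classification, apply (R3) to each class. In regression, project the least squares estimator onto $\Theta$.

**(P2)** Let $\Pi_\theta$ be a product of $N$ densities of the form $p_{\theta,y}$. For $\theta_0\in\Theta$, $\rho\le c_0$ and $|u|_\infty\le1$,
$$\Pi_{\theta_0+\rho u}=\sum_{\alpha\in\mathbb N^D}b_\alpha u^\alpha,\qquad\|b_\alpha\|_1\le2^{-|\alpha|}e^{8DN\rho^2}.$$
This is Cauchy's formula on the polydisc of radius $2\rho$, together with (R2). Both (R1) and (R2) hold for $\theta\mapsto p_{\theta,y}$ in either setting.

**(P3)** Let $m=\lfloor\lambda n/2\rfloor$ and fix $y$. Observing a column $T$ is equivalent to observing $(U,\xi_1,\dots,\xi_m)$, where, given $\theta$, the $\xi_i$ are i.i.d. with density $p_{\theta,y}$ and independent of $U$.

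In classification, (P3) just splits the column. In regression, let $M=\sum_i\phi(Y_i)\phi(Y_i)^T$ and $M'=M-m\phi(y)\phi(y)^T\succeq0$, and take $U\sim N(M'\theta,M')$. The statistics $\sum_i\phi(Y_i)X_i^j$ and $U+\phi(y)\sum_i\xi_i$ are sufficient in the two experiments. Both have law $N(M\theta,M)$, and $\tilde\theta$ is a function of this statistic.

In Sections B.2 and B.3, we fix balanced targets.

### B.2 Proof of Proposition 10

Let $\tilde P_j$ be $P_{\theta_j}$ conditioned on $|\tilde\theta-\theta_j|\le r$. Drawing the training columns from $\bigotimes_j\tilde P_j$ changes the mean squared error by at most $d\delta$, so we do so. Define $\tilde\varepsilon$ as in (1), with the kernel
$$\tilde q(\cdot\mid T,y)=\frac{\sum_k\tilde P_k(T)\,p_{\theta_k,y}}{\sum_k\tilde P_k(T)} .$$
The densities $d^{-1}\sum_k\tilde P_k\otimes p_{\theta_k,y}$ and $d^{-1}\sum_kP_{\theta_k}\otimes p_{\theta_k,y}$ are within $\delta$ in total variation. Hence
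$$\sum_j\mathbb E\,\mathrm{TV}\big(\tilde q(\cdot\mid T_j,y),q_G(\cdot\mid T_j,y)\big)\le2d\delta,$$
and so $\mathbb E|\tilde\varepsilon-\hat\varepsilon_n^G|\le2d\delta$.

Draw an independent ghost sample $X_i'\sim\nu(\cdot\mid Y_i)$, and put $\varepsilon'=n^{-1}\sum_i\ell(Y_i,\psi_n(X_i'))$. Since $\mathbb E(\varepsilon'-\varepsilon_n^\circ)^2\le1/(4n)$, it suffices to bound $\mathbb EZ^2$ for $Z=\varepsilon'-\tilde\varepsilon$.

The $j$th training and ghost columns have joint density $Q_j=\tilde P_j\otimes P_{\theta_j}$. Form $\mathbf P$ and $\mathbf Q$ as in Lemma 16, keeping the seed independent. Permuting the columns does not change the law of $Z$, because the rule is symmetric and the same function $\tilde q$ is used for every column. Thus $\mathbb EZ^2=\mathbb E_{\mathbf P}Z^2$.

Apply (P2) with $N=2n$ and $\rho=n^{-1/2}$ to each occupied cube. This gives
$$\int\max_jQ_j\le2\int\max_jP_{\theta_j}\otimes P_{\theta_j}\le CK.$$
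By Lemma 16, $\mathrm{KL}(\mathbf P\|\mathbf Q)\le CK\Lambda$.

Under $\mathbf Q$, the $j$th pair of columns is drawn from $Q_{J_j}$, with independent uniform indices $J_j$. Condition on the training columns and the seed. Then $\psi_n$ is fixed and the $J_j$ remain independent. Each $\theta_{J_j}$ lies within $r$ of $\tilde\theta(T_j)$, and $\tilde\varepsilon$ is the conditional mean of $\varepsilon'$.

Apply Lemma 17 to each ghost row, and average over the rows by Jensen's inequality. This bounds the moment generating function of $\mathbb E[\varepsilon'\mid J]-\tilde\varepsilon$ by $e^{r^2t^2}$. Given $J$, the ghost rows are independent, so Hoeffding's lemma applies to $\varepsilon'-\mathbb E[\varepsilon'\mid J]$. Together,
$$\mathbb E_{\mathbf Q}e^{tZ}\le e^{vt^2/2},\qquad v=2r^2+\frac1{4n}.$$
It follows that $\mathbb E_{\mathbf Q}e^{Z^2/(4v)}\le\sqrt2$. The Donsker–Varadhan inequality now gives
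$$\mathbb E_{\mathbf P}Z^2\le4v\big(\mathrm{KL}(\mathbf P\|\mathbf Q)+1\big)\le CK\Lambda^2/n.\qquad∎$$

### B.3 Proof of Proposition 11

The next lemma plays the role of the inequality between regret and Hellinger distance that Jiang and Zhang (2009) proved for normal means. For a prior $H$, put
$$g_H(T)=\frac1n\sum_i\min\Big\{h^2\big(q_H(\cdot\mid T,Y_i),q_G(\cdot\mid T,Y_i)\big),\,24r^2\Big\}.$$

**Lemma 18.** *There is a constant $C_3$ such that every prior $H$ on $\Theta$ satisfies*
$$\int(P_H+P_G)\,g_H\le\frac{C_3\Lambda^2}{n}\,h^2(P_H,P_G)+Cn\delta .$$

*Proof.* It suffices to treat the term of one target $y=Y_i$. Let $W$ be a fair sign. Draw $\theta$ from $H$ if $W=1$ and from $G$ otherwise. By (P1) and (P3), Lemma 15 applies with $p=p_{\theta,y}$, $\tilde p=p_{\tilde\theta,y}$ and $\eta\le C\Lambda/n$. By sufficiency we may compute with $T$ in place of $(U,\xi_1,\dots,\xi_m)$. Then
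$$f_m=\frac{P_H-P_G}{P_H+P_G}(T),\qquad a_m=\frac12\int\frac{(P_H-P_G)^2}{P_H+P_G}\le h^2(P_H,P_G).$$

Let $\Delta=a_{m+1}-a_m$. We have $a\log(1/a)\le a\log(1/\delta)+\delta$ and $8\eta\log(1/\delta)\le C\Lambda^2/n\le1/2$. Substituting $a_{m+1}=a_m+\Delta$ in Lemma 15 and absorbing the term in $\Delta$ gives
$$\Delta\le C\Lambda^2a_m/n+Cn\delta .$$

With $w=(1+f_m)/2$, Bayes' formula yields
$$\mathbb E[(f_{m+1}-f_m)^2\mid T]=4w^2(1-w)^2\int\frac{(q_H-q_G)^2}{wq_H+(1-w)q_G}.$$
When $|f_m|\le1/2$, this is at least $h^2(q_H,q_G)/8$. Also, $\mathbb P(|f_m|>1/2)\le4a_m$. Since $T$ has density $(P_H+P_G)/2$,
$$\frac12\int(P_H+P_G)\min\{h^2(q_H,q_G),24r^2\}\le8\Delta+96r^2a_m.\qquad∎$$

We now prove the proposition. The conclusion of each of the first four steps holds outside an event of probability $C/n$. By (P1) we may assume that $|\tilde\theta(T_j)-\theta_j|\le r$ for all $j$. Put $\delta_0=2\sqrt\delta/\omega\le1/(nd)$. For any fixed function $E\ge0$, Markov's inequality gives
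$$\mathbb P\big(E(T_j)>\sqrt\delta\,P_{\theta_j}(T_j)\big)\le\|E\|_1/\sqrt\delta . \tag{4}$$

*Step 1: the grid loses little likelihood.* Let $\gamma_j\in\Gamma$ be nearest to $\theta_j$. Then $\mathrm{TV}(P_{\gamma_j},P_{\theta_j})\le\sqrt n(nd)^{-3}$. With the required probability, $P_{\gamma_j}(T_j)\ge P_{\theta_j}(T_j)/2$ for all $j$. Therefore
$$P_H(T_j)\ge\tfrac\omega2P_{\theta_j}(T_j)\quad\text{for all $j$ and all }H\in\mathcal G\cup\{G\}. \tag{5}$$

Let $G'$ be the empirical law of the $\gamma_j$. The sum $\sum_j(1-P_{G'}(T_j)/P_G(T_j))_+$ has mean $d\,\mathrm{TV}(P_{G'},P_G)\le1/n$. With the required probability it is at most $1/2$, and then $\prod_jP_{G'}(T_j)/P_G(T_j)\ge1/2$. The set $\mathcal G$ contains a measure that dominates $(1-\frac1{2d})G'$. Hence
$$\prod_j\frac{P_{\hat G}(T_j)}{P_G(T_j)}\ge\frac1{4e}. \tag{6}$$

*Step 2: all posteriors are concentrated.* Fix $j$. Let $E$ be the sum of $P_\theta\mathbf 1\{|\tilde\theta-\theta_j|\le r\}$ over all $\theta\in\Gamma\cup\operatorname{supp}G$ with $|\theta-\theta_j|>2r$. By (P1), $\|E\|_1\le(|\Gamma|+d)\delta$.

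Apply (4), (5) and a union bound over $j$. For every $H\in\mathcal G\cup\{G\}$, the posterior given $T_j$ then puts mass at most $\delta_0\le r^2$ outside the ball of radius $2r$ about $\theta_j$. By convexity, $h^2(q_H(\cdot\mid T_j,y),p_{\theta_j,y})\le6r^2$. The triangle inequality gives
$$h^2\big(q_H(\cdot\mid T_j,y),q_G(\cdot\mid T_j,y)\big)\le24r^2\quad\text{for all }H\in\mathcal G,\ j,\ y. \tag{7}$$

*Step 3: a small net of priors.* We match moments locally, following Ghosal and van der Vaart (2001). Choose one parameter $\theta_{(k)}$ from each of the $K$ occupied cubes. Call $\gamma\in\Gamma$ *far* if $|\gamma-\theta_j|>2r$ for all $j$. Assign every other grid point to one index $k$ for which $\gamma=\theta_{(k)}+3ru_\gamma$ with $|u_\gamma|_\infty\le1$. Define
$$M_{k,\alpha}(H)=\sum_{\gamma\text{ assigned to }k}H(\gamma)\,u_\gamma^\alpha\in[-1,1].$$

Let $N_0=\lceil C_4\Lambda\rceil$. There is a nonrandom set $\mathcal N\subset\mathcal G$ such that each $H\in\mathcal G$ has a representative $H'\in\mathcal N$ whose moments with $|\alpha|\le N_0$ agree with those of $H$ to within $2^{-N_0}$. Counting cells of moment vectors, we may take
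$$\log|\mathcal N|\le K(N_0+1)^D(N_0+2)\le CK\Lambda^{D+1}.$$

Fix $y$. Let $b_{k,\alpha}$ be the coefficients in (P2) for $P_\theta\otimes p_{\theta,y}$, with center $\theta_{(k)}$ and $\rho=3r$. Then $\|b_{k,\alpha}\|_1\le2^{-|\alpha|}e^{C\Lambda}$. Let $\mathcal T$ be the set of columns $T$ for which $\tilde\theta(T)$ is within $r$ of some $\theta_j$. For $T\in\mathcal T$, the function $|P_Hq_H-P_{H'}q_{H'}|$ of $(T,x)$ is at most
$$E_y=2^{-N_0}\sum_{k,\,|\alpha|\le N_0}|b_{k,\alpha}|+2\sum_{k,\,|\alpha|>N_0}|b_{k,\alpha}|+\sum_{\gamma\text{ far}}(P_\gamma\mathbf 1_{\mathcal T})\otimes p_{\gamma,y}.$$
This bound does not depend on $H$. For $C_4$ large,
$$\|E_y\|_1\le Cd\,e^{C\Lambda}2^{-N_0/2}+|\Gamma|\delta\le2|\Gamma|\delta .$$

Apply (4) to $\int E_y(\cdot,x)\,dx$, for every $j$ and every $y=Y_i$, and use (5). At each $T_j$ we obtain $\int|P_Hq_H-P_{H'}q_{H'}|\,dx\le\delta_0P_H$. Consequently, for all $H\in\mathcal G$, $i$ and $j$,
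$$P_{H'}(T_j)\ge(1-\delta_0)P_H(T_j),\qquad\mathrm{TV}\big(q_H(\cdot\mid T_j,Y_i),q_{H'}(\cdot\mid T_j,Y_i)\big)\le\delta_0. \tag{8}$$

*Step 4: high likelihood forces accurate kernels.* Let $\tau=n/(2C_3\Lambda^2)$, enlarging $C_3$ so that $24r^2\tau\le1$. Then $e^{\tau g_H}\le1+2\tau g_H$. By Lemma 18,
$$\int\sqrt{P_HP_G}\,e^{\tau g_H}\le1-\tfrac12h^2(P_H,P_G)+\tau\int(P_H+P_G)g_H\le1+\frac1d .$$
The columns are independent, and their densities average to $P_G$. The AM–GM inequality therefore gives
$$\mathbb E\prod_j\sqrt{\frac{P_H(T_j)}{P_G(T_j)}}\;e^{\tau g_H(T_j)}\le\Big(1+\frac1d\Big)^d\le e .$$
By Markov's inequality and a union bound, every $H\in\mathcal N$ satisfies
$$\frac12\sum_j\log\frac{P_H(T_j)}{P_G(T_j)}+\tau\sum_jg_H(T_j)\le\log(en|\mathcal N|). \tag{9}$$

*Step 5: conclusion.* Let $H'$ be the representative of $\hat G$. By (6) and (8), the first sum in (9) is at least $-C$ for $H'$. Hence
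$$\sum_jg_{H'}(T_j)\le CK\Lambda^{D+3}/n .$$
By (7), the truncation in $g_{H'}(T_j)$ is inactive. Using (8), the bound $\mathrm{TV}\le h$, subadditivity of $h^2$ and Jensen's inequality, we get
$$|\hat\varepsilon_n^{eb}-\hat\varepsilon_n^G|\le d\delta_0+\Big(\sum_jg_{H'}(T_j)\Big)^{1/2}.$$
The exceptional events contribute at most $C/n$ to the mean square. ∎

### B.4 Proofs of Theorem 6 and its corollaries

*Proof of Theorem 6.* Unbalanced targets contribute at most $C/n$. By Propositions 10 and 11, it remains to compare $\varepsilon_n^\circ$ with $\varepsilon_n$. These are the empirical and true means of
$$g(y)=\int\ell(y,\psi_n(x))\,\nu(dx\mid y).$$

In classification, their difference is at most the total variation distance between the empirical and true laws of $Y$. Its mean square is at most $c/n$.

In regression, $h(\nu(\cdot\mid y),\nu(\cdot\mid y'))\le\sqrt{B(\nu)}\,|y-y'|$. So $g$ is $(1+\sqrt{B(\nu)})$-Lipschitz whatever $\psi_n$ is. The difference is then at most $(1+\sqrt{B(\nu)})\int_{-1}^1|F_n-F|$, where $F_n$ and $F$ are the empirical and true distribution functions of $Y$. The integral has mean square at most $1/n$. ∎

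*Proof of Corollary 7.* Write $\theta_j=(t_{j1},t_{j2})$ and $b=\log(1/\varepsilon^*)\ge\log2$. The Bhattacharyya bound gives $\varepsilon^*\le\prod_j\cos(t_{j1}-t_{j2})$, so $\sum_j(t_{j1}-t_{j2})^2\le2b$. For any $u>0$, at most $2bn/u^2$ features have $|t_{j1}-t_{j2}|>u/\sqrt n$. The others occupy at most $C(u+1)\sqrt n$ cubes. Taking $u=(b^2n)^{1/6}$ gives $K\le Cb^{1/3}n^{2/3}$. Apply Theorem 6 with $D=2$. ∎

*Proof of Corollary 8.* Take $\phi(y)=(1,y)/\sqrt2$, so that $B(\nu)=|\beta|^2$. The same count, applied to the $\beta_j$, gives $K\le C(1+|\beta|^2)^{1/3}n^{2/3}$. If $|\beta|^2\le n$, the term $B(\nu)/n$ is absorbed. Otherwise the bound is trivial. ∎

*Proof of Corollary 9.* The estimate of $\psi_n^\star$ is no larger than that of $\psi_n$. So $\varepsilon_n^\star-\varepsilon_n$ is at most the sum of the two absolute estimation errors. Both rules are symmetric, and Theorem 6 applies to each. ∎

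### B.5 Proofs of the lower bounds

As in Gastpar et al. (2024a), we compare a rule that knows the truth with a rule that imitates it. Here both must also be symmetric.

**Lemma 19.** *Assume the hypotheses of Theorem 12. Suppose that each of $\theta_1,\dots,\theta_k$ is at distance at least $8r$ from every other $\theta_j$ and from the boundary of $\Theta$. For $s\in\{0,1\}^k$, let $\nu_s$ be obtained by adding $s_j/(2\sqrt n)$ to the first coordinate of $\theta_j$, for $j\le k$. Then every single-fit estimator has squared bias at least $c_0\min\{1,k/n\}$ for some $\nu_s$ and some symmetric rule.*

*Proof.* The perturbation affects only class 1. Draw $s$ uniformly and then $S=S_n$ from $\nu_s$. Given $S$, the bits $s_j$ are independent; call their means $w_j$. The two possible laws of column $j$ are within $1/2$ in total variation, so
$$\mathbb E(s_j-w_j)^2=\mathbb E\,w_j(1-w_j)\ge\tfrac12\,\mathbb E\min\{w_j,1-w_j\}\ge\tfrac18 .$$

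Let $\mu_s$ be the law of the first $k$ features in class 1, and let $\bar\mu_S=\mathbb E[\mu_s\mid S]$. Both are product measures. Their $j$th factors are at least $c_0|s_j-w_j|/\sqrt n$ apart in total variation. Kontorovich (2025) proves that, for a universal constant $c_1>0$ and all probability measures $\alpha_j,\beta_j$,
$$\mathrm{TV}\Big(\bigotimes_j\alpha_j,\bigotimes_j\beta_j\Big)\ge c_1\min\Big\{1,\Big(\sum_j\mathrm{TV}(\alpha_j,\beta_j)^2\Big)^{1/2}\Big\}.$$
The variable $k^{-1}\sum_j(s_j-w_j)^2$ lies in $[0,1]$ and has mean at least $1/8$. Hence
$$\mathbb E\,\mathrm{TV}(\mu_s,\bar\mu_S)\ge c_0\min\{1,\sqrt{k/n}\}. \tag{10}$$

Let $\psi_{s,S}$ predict class 1 where the density of $\mu_s$ exceeds that of $\bar\mu_S$, and class 2 elsewhere. The rule $\Psi_s$ outputs $\psi_{s,S}$. The rule $\Psi'$ draws $s'$ from the posterior and outputs $\psi_{s',S}$.

The pairs $(S,s)$ and $(S,s')$ have the same law. So the estimator has the same mean under the two rules, and so does the error on every class other than class 1. On class 1, the mean error of $\Psi'$ exceeds that of $\Psi_s$ by $\mathbb E\,\mathrm{TV}(\mu_s,\bar\mu_S)$. The two biases, averaged over $s$, therefore differ by at least $\lambda$ times the left side of (10). This proves the bound for rules that need not be symmetric, and so far the $\theta_j$ need not be separated from one another.

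Both rules use only the targets and the first $k$ columns. To make them symmetric, let each first check whether, for every $j\le k$, exactly one column $T$ satisfies $|\tilde\theta(T)-\theta_j|\le3r$. If so, it treats that column as feature $j$. If not, or if the targets are unbalanced, it outputs a constant. By (P1), the right columns are found under every $\nu_s$, outside an event of probability $d\delta+Ce^{-c_0n}\le C/n$. This changes the biases by at most $C/n$, which is negligible against (10) because $\Lambda\le c_0n$ forces $n$ to be large. ∎

The first claim of Remark 14 follows from the nonsymmetric part of this proof, with $k=d$ and all $\theta_j$ equal.

*Proof of Theorem 12.* Partition $\Theta$ into congruent boxes with sides between $16r$ and $32r$. At least $c_0K/\Lambda^{D/2}$ of them contain a parameter. In each such box, move one parameter to the center and all others to a corner. Each parameter moves by at most $Cr$. Apply Lemma 19 to the parameters at the centers. ∎

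*Proof of Corollary 13.* Restrict the Bernoulli family to $I=[\pi/8,3\pi/8]$, where the hypothesis of Theorem 12 holds. Place one feature at each point $(t,t+u)$ such that $t$ and $u$ are multiples of $8r$, $|t-\pi/4|\le0.1$ and $0<u\le r^{2/3}$. The number $k$ of these points satisfies $c_0r^{-4/3}\le k\le r^{-4/3}/16\le d$. Place all remaining features at $(\pi/8,\pi/8)$.

Under every $\nu_s$, the squared Hellinger distance between the two classes is at most $k(2r^{2/3})^2\le1/4$. Their total variation distance is thus at most $1/2$, so $\varepsilon^*\ge1/4$. Lemma 19 gives squared bias at least $c_0k/n\ge c_0n^{-1/3}\Lambda^{-2/3}$. ∎
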